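# Incentivizing Only High Quality User Contributions: Audits and Vetoes in Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a platform should display content when users arrive over $T$ rounds, pay a cost to contribute, and are rewarded by exposure. Liu and Ho (2018) proposed `Rand_UCB` for this problem. Their incentive theorem allows $\Theta(\log T)$ low quality contributions and leaves a wide gray region of high quality users whose behavior is undetermined.

We give an algorithm under which staying out is dominant for every low quality user, and contributing is dominant for every user $t$ who beats the $K$-th best content by about $(T-t)^{-1/2}$. This width is optimal. We also measure regret against the best content held by any past user. For uniform qualities, this regret drops from $\Omega(T/\log T)$ under `Rand_UCB` to $O(\sqrt T\log T)$, and equally strong deterrence forces $\Omega(\sqrt T)$. A second algorithm passes this barrier when each user expects her successor to take a dominant action. Its regret is $\tilde O(\sqrt T)$ for every quality distribution and polylogarithmic for the uniform one.

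## Introduction

A platform for user generated content learns whether a post is good by showing it to people. Being shown is also what contributors want, so exploration pays the authors of bad posts as well as good ones. Liu and Ho (2018) call this the curse of exploration. Their algorithm `Rand_UCB` keeps a contribution made at time $t$ with probability $p_t=\min\{1,M/t\}$ and fills $K$ display slots by UCB.

Their main result (Theorem 5) describes the incentives for large $T$. Low quality users contribute during the first $\Theta(\log T)$ rounds and then stop. A user of rank $k_t\le K$ who arrives at time $t=o(T)$ contributes if
$$(1-F(q_t))\sum_{s>t}p_s<K-k_t+1,\tag{1}$$
where $F$ is the quality distribution. The other high quality users form a gray region. The regret bound, $O(\sqrt t\log t)$, is against the arms that the algorithm kept, so it does not charge for good content that was discarded.

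We strengthen this theorem in three steps.

1. As a warm-up, a small change to `Rand_UCB` removes all low quality contributions and relaxes (1), with the same regret bound.
2. Our main theorem (Theorem 4) removes condition (1) altogether. Under `Audit_Gate`, at every round and history, the gray region is a narrow interval just above the $K$-th best quality. Lemma 5 shows that its width has the optimal order.
3. Deterrence in dominant strategies has a cost in regret (Theorem 6). `Veto_UCB` avoids that cost with one more step of strategic reasoning (Theorems 7 and 9).

In the table, *full regret* is measured against all content that could have been contributed, and $\delta>0$ is any constant.

| Algorithm | Low quality contributions | Full regret, uniform $F$ | Full regret, worst $F$ |
|---|---|---|---|
| `Rand_UCB` | $\Theta(\log T)$ | $\Omega(T/\log T)$ | $\Omega(T/\log T)$ |
| `Audit_Gate` | $0$ | $O(\sqrt T\log T)$ | $\Theta(T)$, as Theorem 6 requires |
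| `Veto_UCB` | $\le\delta$ in expectation | $O(\log^7T)$ | $\tilde O(\sqrt T)$ |

## Related Work

The model is due to Liu and Ho (2018), and we know of no later strengthening of their incentive theorem. Ghosh and Hummel (2013) and Hu et al. (2023) study producers who choose quality in response to a learning algorithm, without sequential entry. Ghalme et al. (2021) and Zheng, Xu, and Yang (2026) study arms that arrive exogenously, and obtain sublinear regret under conditions on the arrivals. With infinitely many nonstrategic arms of uniform quality, regret is $\Omega(\sqrt T)$ (Berry et al. 1997). Our polylogarithmic bound shows that strategic entry can make learning much easier.

Using a statistical test to make entry unprofitable for bad types is the idea of Tetenov (2016) and Bates et al. (2022). It has been extended to sequential tests (Chugg, Ghosh, and Ramdas 2026) and to competing agents (Chugg, Jordan, and Ramdas 2026). In our problem the samples are themselves the reward, and the standard to beat is unknown and moving.

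We borrow several other ideas. Rare checks with high stakes go back to Becker (1968). Letting one informed agent challenge another comes from Moore and Repullo (1988), and Dai, Blanchard, and Jaillet (2025) combine audits with flagging in allocation without money. Our random threshold is an exponential perturbation as in Kalai and Vempala (2005). The index rules follow Auer, Cesa-Bianchi, and Fischer (2002), and Lemma 5 adapts the sequential Cramér–Rao argument of Wolfowitz (1947).

## Setting

**User and content models.** In round $t=1,\dots,T$ the platform holds a set $A(t)$ of arms, with $A(1)=\emptyset$. It displays $a(t)\subseteq A(t)$ with $|a(t)|\le K$. Each displayed arm $i$ receives an independent Bernoulli vote whose mean is its quality $q_i$. The platform may permanently drop arms.

User $t$ has content of quality $q_t\in[0,1]$, drawn independently from $F$, and a cost $c_t\in[\underline c,\overline c]$ with $\underline c>0$. She sees these, the qualities in $A(t)$, and the public history of displays, votes, decisions and past coin flips. If she contributes, her utility is $V-c_t$, where $V$ is the expected number of later displays of her arm. Staying out gives $0$. The platform sees neither qualities nor costs.

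Our algorithms use $T$ and the cost bounds, but not $F$. For upper bounds we widen the cost interval so that $\underline c\le1\le\overline c$. Hidden constants depend only on $K,\underline c,\overline c$, and on $\beta$ where it appears.

User $t$ has *low quality* if at least $K$ arms of $A(t)$ have quality at least $q_t$. Let $x_t$ be the $K$-th largest quality in $A(t)$, or $0$ if $|A(t)|<K$. Her *lead* is
$$\Delta_t=\phi(q_t)-\phi(x_t),\qquad \phi(q)=\arcsin\sqrt q .$$
Low quality implies $\Delta_t\le0$. Since $|q-q'|\le|\phi(q)-\phi(q')|$, a quality advantage of $w$ gives a lead of at least $w$.

**Definition 1.** An action is *dominant* if it is strictly better than the other action whatever rules later users follow. Play is *rational* if every user, at every history, best responds to the behavior of later users. An algorithm is *deterrent* if $V\le\underline c$ for every low quality user, at every history and whatever later users do.

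**Objective of the platform.** Let $\mathsf{Regret}(t)$ be Liu and Ho's regret: the expected shortfall over the first $t$ rounds against the $K$ best arms currently held. Let $B_t$ be the best $\min\{K,t-1\}$ users among $1,\dots,t-1$, whether or not they contributed. Put
$$\mathrm{Loss}=\sum_{t=1}^T\mathbb E\Big[K-\sum_{i\in a(t)}q_i\Big],\qquad \Gamma=\sum_{t=1}^T\mathbb E\Big[K-\sum_{j\in B_t}q_j\Big].$$
The *full regret* is $\mathsf{Regret}^*=\mathrm{Loss}-\Gamma\ge\mathsf{Regret}(T)$. Liu and Ho mention this benchmark in their footnote 3. We write $q^*$ for the top of the support of $F$, and $G(s)=\Pr[q\ge q^*-s]$.

For uniform $F$ we have $\Gamma=O(\log T)$. The coins of `Rand_UCB` select $O(\log T)$ users in expectation, independently of their qualities. By Jensen's inequality, the best of them falls short of $1$ by $\Omega(1/\log T)$ in expectation. Its full regret is therefore $\Omega(T/\log T)$.

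## A Warm-Up: Seniority in UCB

Let $\lambda=(\ln T)^{1/5}$ and $\kappa=\sqrt{15\lambda^3\ln T/T}$. The algorithm `Senior_UCB` admits each contribution with probability $p=\lambda/T$ and resets all vote statistics after each admission. It displays the $K$ arms of largest index, where the $j$-th admitted arm $i$ has index
$$\hat q_i+\sqrt{3\ln T/n_i}-j\kappa .$$
Here $n_i$ is its number of votes and $\hat q_i$ is their mean. The index is infinite if $n_i=0$.

**Proposition 2.** *For large $T$ and every $F$, `Senior_UCB` has the following properties.*

- *Staying out is dominant for every low quality user.*
- *With probability $1-o(1)$, $|A(t)|+1\le2\lambda$ for all $t$. At such a history, contributing is dominant if*
$$t\le(1-5\overline c/\lambda)T,\qquad 1-F(q_t)\le\frac1{10\overline c},\qquad q_t-x_t\ge\frac{8\ln T}{\sqrt T}.$$
- *$\mathsf{Regret}(t)=O(\sqrt t\log t)$ for $t\ge2$. Under rational play, $\max_{i\in A(T)}q_i\to q^*$ in probability for fixed $F$.*

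Proofs not given in the text are in the supplementary materials. For $t=o(T)$, condition (1) forces $1-F(q_t)\to0$, whereas Proposition 2 covers a fixed quantile and almost all rounds. It still excludes users who are likely to be overtaken. We turn to them next.

## An Audit Approach

Let $N_t=|A(t)|+1$. An *audit of size $m$* for user $t$ lasts $mN_t$ rounds. Each round *features* one arm in a display slot, and her arm and every arm of $A(t)$ are featured $m$ times. The audit returns the lead $\hat\Delta$ computed from these votes. It is *$\epsilon$-accurate* if $|\phi(\hat q_i)-\phi(q_i)|<\epsilon$ for all $N_t$ arms, which implies $|\hat\Delta-\Delta_t|<2\epsilon$.

Given $\eta\in(0,1)$, a *long audit* has size $m_t$ and resolution $w_t$, where
$$m_t=\Big\lfloor\frac{\eta(T-t)}{N_t}\Big\rfloor,\qquad w_t=4\sqrt{\frac{2N_t\ln(2N_t/\eta)}{\eta(T-t)}} .$$
If $m_t=0$ then $w_t>\pi/2$, which exceeds every lead. We set $w_T=\infty$.

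**Lemma 3.** *The mean $\hat q$ of $m$ votes satisfies $\Pr[|\phi(\hat q)-\phi(q)|\ge\epsilon]\le2e^{-m\epsilon^2}$. If $m_t\ge1$, a long audit is $w_t/4$-accurate with probability at least $1-\eta$.*

*Proof.* By Jensen's inequality, the Bernoulli divergence satisfies
$$\mathrm{kl}(y,q)\ge-2\ln\big(\sqrt{yq}+\sqrt{(1-y)(1-q)}\big)=-2\ln\cos(\phi(y)-\phi(q))\ge(\phi(y)-\phi(q))^2.$$
The Chernoff bound gives the first claim. The second follows from a union bound and $m_t\ge\eta(T-t)/(2N_t)$. □

### Proposed algorithm: `Audit_Gate`

Short audits improve the displayed content. Rare long audits reward high quality users, including those who will later be overtaken. Set
$$R=\lceil200K\overline c\rceil,\quad \Lambda=13\overline cR,\quad \eta=\frac{\underline c}{32\Lambda^2},\quad L=\ln(2(K+1)T^3),\quad J=\lfloor\log_2T\rfloor+1 .$$
For $m\in\{1,2,4,\dots,2^{J-1}\}$, let $\pi_m=\underline c/(4(K+1)Jm)$.

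**Algorithm 1: `Audit_Gate`.** Keep a *pool* of at most $K$ arms and a list of *winners*, both initially empty. A round is *idle* if no audit is running and no long audit has ever started. In round $t$:

1. If the round is idle, display the pool. Otherwise feature one arm and fill the remaining slots from the pool. A running audit chooses the featured arm. If none is running, draw $j$ uniformly from $\{1,\dots,R\}$ and feature the $j$-th latest winner, if there is one.
2. After user $t$ decides, *mark* the round with probability $\min\{1,\Lambda/(T-t)\}$. If she contributed, the round is marked and $m_t\ge1$, cancel any running audit and start her long audit. Her arm and all arms of $A(t)$ are then kept forever. If the audit finishes with $\hat\Delta\ge w_t/2$, she becomes a winner.
3. Otherwise, if she contributed in an idle round, start a *short audit* of size $m$ with probability $\pi_m$. If it finishes with $\hat\Delta\ge2\sqrt{L/m}$, her arm joins the pool, and a full pool drops its empirically worst member. If it finishes with a smaller value, her arm is dropped.
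4. Drop a contribution that starts no audit.

An audit finishes at the end of its last round, unless step 2 cancels it in that round.

### Incentive properties of `Audit_Gate`

**Theorem 4.** *Under `Audit_Gate`, for every $F$, every round $t$ and every history:*

- *If $\Delta_t\le0$, staying out is dominant. In particular, rational play produces no low quality contribution.*
- *If $\Delta_t\ge w_t$, contributing is dominant.*

*Under any play, $\mathbb EN_t\le K+2+\Lambda\ln\frac T{T-t}$. Hence $\mathbb Ew_t=O(T^{-1/2})$ when $t/T$ is bounded away from $1$.*

The difficulty is that exposure is scarce, since later winners compete for the same slot. But each winner must beat all except $K-1$ of the earlier winners. Among about $\Lambda$ marked users, only $O(\sqrt{K\Lambda})$ can typically do so, however they behave. A large constant $\Lambda$ therefore leaves each winner enough exposure.

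When $\overline c>\underline c$, no algorithm has a gray region of smaller order.

**Lemma 5.** *Fix any algorithm, a round $t<T$ and a history. Suppose staying out is dominant at quality $x$ and cost $\underline c$, and contributing is dominant at quality $y$ and cost $\overline c$. Then*
$$|\phi(y)-\phi(x)|\ge\frac{\ln(\overline c/\underline c)}{2\sqrt{T-t}} .$$

*Proof.* Let all later users stay out. Let $X\le T-t$ count her displays, and let $V(\theta)=\mathbb EX$ when her quality is $\sin^2\theta$. The score of one vote, its log-likelihood derivative, is $2\cot\theta$ or $-2\tan\theta$. It has mean $0$ and variance $4$. The total score $S$ of her votes therefore satisfies $\mathbb ES^2=4V$ and $V'=\mathbb E[XS]$. Since $\mathbb EX^2\le(T-t)V$, Cauchy–Schwarz gives $|V'|\le2\sqrt{T-t}\,V$. Integrate between $V(\phi(x))<\underline c$ and $V(\phi(y))>\overline c$. □

## A Veto Approach

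### The curse of deterrence

A deterrent algorithm can barely look at a new arm, so it must lose most of the good ones.

**Theorem 6.** *Consider any deterrent algorithm, even one that knows $F$, under any play.*

- *If $q^*=1$ and $G(s)=s^\beta$ with $\beta>0$, then $\mathsf{Regret}^*=\Omega(T^{\beta/(\beta+1)})$.*
- *For a two-point distribution depending on $T$, $\mathsf{Regret}^*=\Omega(T)$.*

To get around this bound, we use the fact that the next user sees the quality of the new arm. Her only action is to contribute or stay out, and we treat her contribution as a veto.

### Proposed algorithm: `Veto_UCB`

Fix $\delta\in[1/T,1]$. For this algorithm, define $m_t$ and $w_t$ with $\eta=\underline c/(32\overline c)$, and set
$$r=\lceil2K\ln(KT)\rceil,\qquad \rho=\frac{\delta}{2r+2},\qquad D=\Big\lceil\frac2\rho\ln\frac{2T}\delta\Big\rceil .$$

**Algorithm 2: `Veto_UCB`.** A round is *open* unless steps 3–5 use it. In the rounds they use, spare slots show admitted arms. In an open round $t$:

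1. Display the $K$ admitted arms of largest index $I_i=\phi(\hat q_i)+2\sqrt{\ln t/n_i}$, or all of them if there are fewer.
2. Draw and announce $Y_t\in\{0,\dots,D\}$ with $\Pr[Y_t\le j]=(1+\rho)^{j-D}$. If $m_t=0$, drop any contribution.
3. If $m_t\ge1$ and user $t$ contributes, hold her arm undisplayed through round $t+1$. User $t+1$ is her *reviewer*.
4. If the reviewer stays out, *admit* the arm permanently and display it in the next $\lfloor\overline c\rfloor+1$ rounds.
5. If the reviewer contributes, let $P=\lfloor(T-t)/2\rfloor$. With probability $2\overline c/P$, run the long audit of user $t$ and then award $P$ displays. They go to user $t$ if $\hat\Delta\ge(Y_t+\frac12)w_t$, and to the reviewer otherwise. With or without an audit, drop both arms afterwards.

### Incentive properties of `Veto_UCB`

Call an open round *strong* if $\Delta_t\ge(Y_t+1)w_t$. Call it *weak* if $\Delta_t\le Y_tw_t$ or $m_t=0$, and *gray* if it is neither.

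**Theorem 7.** *Under `Veto_UCB`, for every $F$:*

- *In a strong round, contributing is dominant, and staying out is dominant for the reviewer.*
- *In a weak round, staying out is strictly better, provided that any reviewer takes her dominant action.*
- *Under rational play, the expected number of gray rounds is at most $\delta$. The expected number of strong rounds up to time $t$ is at most $\lceil2K\ln(Kt)\rceil+1$.*

*Consequently, rational play produces at most $\delta$ low quality contributions in expectation. With probability at least $1-\delta$, every decision is determined as above, no audit is run, and no contribution is dropped.*

## Performance Analysis

**Regret of `Audit_Gate`.** Let $d(s)=\phi(q^*-s/2)-\phi(q^*-s)$.

**Theorem 8.** *Under rational play, `Audit_Gate` satisfies*
$$\mathsf{Regret}^*=O\left(\int_0^{q^*}\min\Big\{T,\frac{\ln^2T}{G(s/2)\,d(s)^2}\Big\}\,ds\right).$$
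*This is $o(T)$ for every fixed $F$. If $q^*=1$ and $G(s)=s^\beta$, it is $O\big(T^{\beta/(\beta+1)}(\ln T)^{2/(\beta+1)}\big)$.*

The last rate matches Theorem 6 up to logarithms, without knowledge of $\beta$.

**Regret of `Veto_UCB`.**

**Theorem 9.** *Under rational play and for every $F$, `Veto_UCB` satisfies $\mathsf{Regret}(t)=O(\sqrt t\log t)$ for $t\ge2$, and*
$$\mathsf{Regret}^*=O\big(\delta^{-1}\sqrt\Gamma\,\ln^{7/2}T+\delta^{-2}\ln^7T\big).$$

For constant $\delta$ this is $\tilde O(\sqrt T)$, because $\Gamma\le KT$. For uniform $F$ it is $O(\ln^7T)$.

**Optimality.** Theorem 9 holds however the costs are chosen in $[\underline c,\overline c]$. Among guarantees of that kind, its worst-case rate is optimal up to logarithms.

**Lemma 10.** *Let $\overline c>\underline c$ and let $T$ be large. There is an $F$ such that every algorithm has $\mathsf{Regret}^*=\Omega(\sqrt{T/\log T})$ under some rational play, with costs that depend only on the public history.*

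## Discussions

**Are the algorithms practical?** The constants are large, and we have not optimized them. Unlike `Rand_UCB`, the algorithms use the horizon. `Veto_UCB` depends on the model's assumptions that users see existing qualities and do not collude.

`Audit_Gate` may drop an arm after displaying it, as the soft version of `Rand_UCB` does. Theorem 4 remains true with all $\pi_m=0$, in which case this never happens. We do not claim $\mathsf{Regret}(t)=O(\sqrt t\log t)$ for `Audit_Gate` under every $F$. The other two algorithms have that guarantee.

**Future directions.** The best full regret of a deterrent algorithm is open when $q^*<1$. It is also open whether vetoes help when reviewers see only a noisy signal of quality.

## Conclusion

A platform can deter every low quality contribution in dominant strategies while attracting every user whose lead exceeds the optimal statistical resolution. Such deterrence necessarily wastes good content. If users also anticipate their successor's dominant action, the waste almost disappears, and the platform competes with the best content that any past user held.

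## Supplementary materials

We draw the platform's coins and the votes in advance and reveal them when they are used. In particular, accuracy is defined for cancelled audits too.

### Proof of Proposition 2

An *epoch* is a maximal run of rounds with the same $A(t)$. The handicapped quality of the $j$-th admitted arm $i$ is $q_i-j\kappa$. One arm *trails* another if its handicapped quality is lower by at least $\kappa$.

Call the run *clean* if $|\hat q_i-q_i|\le\sqrt{3\ln T/n_i}$ for all epochs, arms and counts. By Hoeffding's inequality and a union bound over $T^3$ triples, this fails with probability at most $T^{-2}$. Because statistics are reset, the same bound holds given any history, for the epochs after user $t$ is admitted.

In a clean run, if $i$ is displayed while an arm it trails is not, then $n_i\le12\ln T/\kappa^2$. For large $T$, this happens at most $b=T/\lambda^3$ times per arm and epoch.

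*Low quality.* If admitted, she trails $K$ arms, so each of her displays is of this kind. She sees at most $1+\lambda$ epochs in expectation. Thus $V\le p((1+\lambda)b+1)=O(1/\lambda)<\underline c$.

*High quality.* The bound on $|A(t)|$ follows from Chebyshev's inequality for the admission coins. Suppose she is admitted, and consider the next $h=\lceil4\overline c/p\rceil\le5\overline c/p$ rounds. With probability at least $1-hp(1-F(q_t))\ge1/2$, no better arm is admitted in them. Since $q_t-x_t\ge2\lambda\kappa\ge(|A(t)|+1)\kappa$, all but at most $K-1$ other arms then trail her. So whenever she is not displayed, a trailing arm is.

Let $X$ count the successful coins in these rounds. There are at most $2\lambda(1+X)^2$ arm–epoch pairs, and $\mathbb E(1+X)^2\le1+3hp+(hp)^2\le41\overline c^2$. Hence
$$V\ge ph(\tfrac12-T^{-2})-82\,pb\lambda\overline c^2\ge2\overline c-o(1)>\overline c .$$

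*Regret.* Now let $X$ count the successful coins before time $t$. In a clean run, displaying $i$ in place of a better arm loses at most $X\kappa+\min\{1,2\sqrt{3\ln T/n_i}\}$. Summing over at most $X^2$ arm–epoch pairs by Cauchy–Schwarz gives $O(X(\kappa t+\sqrt{t\ln T}))$. Since $\mathbb EX\le\lambda t/T$, the regret is $O(1+\sqrt t\,(t/T)\ln T)=O(\sqrt t\log t)$.

*Best arm.* Fix $s>0$. The set $\{q\ge q^*-s:\ 1-F(q)\le1/(10\overline c)\}$ has positive mass. With probability $1-o(1)$, some user $t\le T/2$ has a quality in this set and a successful coin, and $|A(t)|+1\le2\lambda$. Either she is admitted, or $x_t\ge q^*-s-o(1)$ already. □

### Proof of Theorem 4

A short audit is *accurate* if it is $\sqrt{L/m}$-accurate, which fails with probability at most $T^{-3}$. A long audit is accurate if it is $w_t/4$-accurate.

*The case $\Delta_t\le0$.* Her arm is displayed only in audits, unless her own audit is inaccurate.

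A long audit starts at a given round $s$ with conditional probability at most $\Lambda/(T-s)$. If it does, the expected number of later rounds spent in long audits is at most
$$\eta(T-s)+\sum_{s<s'<T}\frac{\Lambda}{T-s'}\,\eta(T-s')\le2\Lambda\eta(T-s).$$
The product of these two bounds is $2\Lambda^2\eta=\underline c/16$.

So the event that she receives a long audit contributes at most $\underline c/16$ to $V$ through audits. It contributes at most $\Lambda\eta\le\underline c/32$ through a wrong verdict.

A short audit of size $m$ lasts at most $(K+1)m$ rounds. Each round gives her at most one display. The chance that a long audit cancels hers in that round adds at most $\underline c/16$ in expectation. A wrong verdict adds at most $T^{-2}$. The total is at most $2(K+1)m$. Therefore
$$V\le\frac{3\underline c}{32}+\sum_m2(K+1)m\,\pi_m=\frac{19}{32}\,\underline c<c_t .$$

*The case $\Delta_t\ge w_t$.* Here $m_t\ge1$, so $\ell=T-t\ge1/\eta$. Her long audit starts with probability $\Lambda/\ell$, and we condition on this event. Let $W$ consist of the next $h=\lfloor\ell/2\rfloor\ge\ell/3$ rounds. Each is marked independently with probability at most $2\Lambda/\ell$.

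Call a sequence *climbing* if each term is preceded by fewer than $K$ terms that are at least as large. With random tie-breaking, the relative ranks of $R$ independent draws from $F$ are independent and uniform. The draws are therefore climbing with probability at most $K^R/R!$. Consider four bad events.

1. A round of her audit is marked. This has probability at most $2\Lambda\eta$.
2. Her audit, or a long audit started in $W$, is inaccurate. This has probability at most $(1+\Lambda)\eta\le2\Lambda\eta$.
3. Audits occupy more than $h/2$ rounds of $W$. They occupy at most $(1+\Lambda)\eta\ell$ rounds in expectation, so this has probability at most $12\Lambda\eta$.
4. Some $R$ marked users in $W$ have climbing qualities. Marks are independent of qualities, so this has probability at most
$$\binom hR\Big(\frac{2\Lambda}\ell\Big)^R\frac{K^R}{R!}\le\Big(\frac{e^2\Lambda K}{R^2}\Big)^R\le2^{-R}.$$

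These bounds hold whatever later users do, and they sum to less than $1/2$.

Suppose no bad event occurs. Her audit finishes and she wins. Every later winner in $W$ has a positive lead over a set containing all earlier winners. Those later winners thus have climbing qualities, and there are fewer than $R$ of them. She is therefore among the $R$ latest winners in at least $h/2\ge\ell/6$ rounds without an audit.

In every round with this property, she is featured with conditional probability $1/R$ given the past. Hence
$$V\ge\frac\Lambda\ell\cdot\frac12\cdot\frac\ell6\cdot\frac1R=\frac{13}{12}\,\overline c>c_t .$$

*The size of $A(t)$.* It contains the pool, at most one other arm from a short audit, and at most one arm per earlier marked round. The expected number of such rounds is at most $\sum_{s<t}\Lambda/(T-s)\le\Lambda\ln\frac T{T-t}$. Finally, $w_t=O(N_t/\sqrt{T-t})$. □

### Proof of Theorem 6

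Let $c'=1+\underline c$. We first show that every user has
$$V\le c'\big(1+T(1-x_t)\big).\tag{2}$$
This is immediate if $|A(t)|<K$ or $q_t\le x_t$. Otherwise write $y=q_t>x=x_t$. Let later users act as they would if her quality were $y$, whatever it really is. Under this behavior, deterrence gives $V(x)\le\underline c$.

Couple the runs with qualities $x$ and $y$ by generating her votes from common uniform variables. The runs agree until one of these variables falls in $(x,y]$. The expected number of such variables used in the $x$-run is $(y-x)V(x)$. So $V(y)\le V(x)+T(y-x)V(x)$, which proves (2).

Let $Q(s)$ be the expected number of displays of arms with quality at least $1-s$. The quality $q_t$ is independent of $x_t$, and round $t$ adds at least $\mathbb E[1-x_t]$ to $\mathrm{Loss}$. For $q^*=1$, summing (2) gives
$$Q(s)\le c'\,T\,G(s)\,(1+\mathrm{Loss}).\tag{3}$$

For the first claim, take $s=T^{-1/(\beta+1)}$. If $Q(s)\le KT/2$, then $\mathrm{Loss}\ge sKT/2$. Otherwise (3) gives $1+\mathrm{Loss}\ge K/(2c's^\beta)$. In both cases $\mathrm{Loss}=\Omega(T^{\beta/(\beta+1)})$. Since $(1-q)^\beta$ is uniform, $\Gamma=O(\sum_{t\le T}t^{-1/\beta})=o(T^{\beta/(\beta+1)})$.

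For the second claim, let $g=1/(16Kc')$. Let the quality be $1$ with probability $1/T$, and $1-g$ otherwise. The expected number of rounds in which $B_t$ contains quality $1$ is $T(1-1/T)^T\ge T/4$. So $\Gamma\le K^2+g(KT-T/4)$.

If $\mathrm{Loss}\ge2gKT$, we are done. Otherwise (3) gives $Q(0)\le c'+T/8$. Since $\mathrm{Loss}\ge g(KT-Q(0))$, we get $\mathsf{Regret}^*\ge g(T/8-c')-K^2$. □

### Proof of Theorem 7

*Incentives.* If $m_t=0$, a contribution earns nothing. Otherwise $\ell=T-t\ge32\overline c$. Steps 3–5 then fit in the horizon, and the audit probability is $2\overline c/P\le6\overline c/\ell<1$. After a veto, each party's expected award is $2\overline c$ times her probability of winning the audit.

In a strong round, an accurate audit favors user $t$. The reviewer's exposure is at most $2\overline c\eta<\underline c$. User $t$ receives more than $\overline c$ displays if there is no veto, and at least $2\overline c(1-\eta)>\overline c$ in expectation if there is one.

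In a weak round, an accurate audit favors the reviewer. Her exposure is at least $2\overline c(1-\eta)>\overline c$, so a veto is dominant. User $t$ then receives at most $(6\overline c/\ell)\eta\ell+2\overline c\eta=\underline c/4$.

*Strong rounds.* Let $u(y)=1-F(y)$. Let $\Phi$ be the sum of $u$ over the $K$ best admitted qualities, padded with zero qualities. Then $\Phi$ never increases, and $\Phi/K\le u(x_t)\le\Phi$ in every open round.

Given the past and $Y_t$, an open round is strong exactly when $q_t\ge b$, for some $b>x_t$. If this event has positive probability and $q'$ is an independent copy of $q_t$, symmetry gives
$$\mathbb E[u(q_t)\mid q_t\ge b]=\frac{\Pr[q'>q_t\ge b]}{\Pr[q_t\ge b]}\le\frac{\Pr[q_t\ge b]}2\le\frac{u(x_t)}2 .$$
Under rational play her arm is admitted, and $u(q_t)$ replaces $u(x_t)$ in $\Phi$. So the new value has conditional expectation at most $(1-\frac1{2K})\Phi$.

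Let $\Phi_j$ be the value after the admission from the $j$-th strong round, or $0$ if there is no such round. By induction, $\mathbb E\Phi_j\le Ke^{-j/(2K)}$. After the $j$-th strong round, each round is strong with conditional probability at most $\Phi_j$. The expected number of strong rounds up to $t$ is thus at most $j+tKe^{-j/(2K)}$. Take $j=\lceil2K\ln(Kt)\rceil$.

*Gray rounds.* Fix the past and $q_t$. A gray round requires $Y_t=j$, where $j$ is the integer with $jw_t<\Delta_t<(j+1)w_t$. The round is strong if $Y_t\le j-1$. For $1\le j\le D$ we have $\Pr[Y_t=j]=\rho\Pr[Y_t\le j-1]$. Also $\Pr[Y_t=0]\le e^{-\rho D/2}\le\delta/(2T)$. Hence
$$\Pr[t\text{ is gray}]\le\rho\Pr[t\text{ is strong}]+\frac\delta{2T}.$$
The sum over $t$ is at most $\rho(r+1)+\delta/2=\delta$.

*Consequences.* A user who is not a reviewer and arrives in a round that is not open earns nothing, so she stays out. Contributors in open rounds have positive leads. Reviewers contribute only after gray rounds. So each low quality contribution is the veto of a distinct gray round, and audits and drops occur only after such vetoes. □

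### Proof of Theorem 8

*Reduction to idle rounds.* The *stretch* of an idle round $\tau$ consists of $\tau$ and the following rounds before the next idle one. Condition on the past before $q_\tau$ is drawn. A short audit adds at most $\sum_m\pi_m(K+1)m\le1/4$ rounds in expectation. Each round $s$ among these and $\tau$ starts the first long audit with probability at most $\Lambda/(T-s)$, which adds $T-s$ rounds. The expected length of the stretch is thus at most $\frac54(1+\Lambda)$.

The pool is held throughout the stretch, and every contributor has a positive lead. So if $x_\tau>0$, all $K$ slots show arms of quality at least $x_\tau$. It follows that
$$\mathsf{Regret}^*\le\tfrac54K(1+\Lambda)\,\mathbb E\sum_{\tau\text{ idle}}(q^*-x_\tau)=\tfrac54K(1+\Lambda)\int_0^{q^*}\mathbb E\,C(s)\,ds,$$
where $C(s)\le T$ counts the idle rounds with $x_\tau<q^*-s$.

*Bounding $C(s)$.* Put $z=q^*-s/2$ and $d=d(s)$. Let $m$ be the least power of two with $\epsilon:=\sqrt{L/m}\le d/4$, so that $m\le32L/d^2$. If $m>T$, then $C(s)\le32L/d^2$. So assume $m\le T$.

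In idle rounds $N_\tau\le K+1$, so only $O(d^{-2})$ of them have $w_\tau>d$. Call any other round counted by $C(s)$ a *success* if $q_\tau\ge z$ and its short audit coin selects size $m$. This has conditional probability $G(s/2)\pi_m$. At a success the user contributes, by Theorem 4. Either her short audit finishes, or there is no later idle round.

Suppose all short audits are accurate, which fails with probability at most $T^{-2}$. Then a pool member is only ever replaced by a better arm. At a finished success, $\hat\Delta>d-2\epsilon\ge2\epsilon$, so the new arm joins the pool. Any arm $i$ that it replaces has $\phi(q_i)<\phi(x_\tau)+2\epsilon<\phi(z)$.

The number of pool members of quality at least $z$ therefore never falls, and it rises at each finished success. Once it reaches $K$, no further round is counted. So there are at most $K$ successes on this event, and at most $K+1$ in expectation. This gives
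$$\mathbb E\,C(s)\le O(d^{-2})+\frac{K+1}{G(s/2)\pi_m}=O\Big(\frac{\ln^2T}{G(s/2)d^2}\Big).$$

*Special cases.* Since $G(s/2)d(s)^2>0$ for $s>0$, dominated convergence gives $o(T)$. If $q^*=1$, then $d(s)\ge\sqrt s-\sqrt{s/2}\ge\sqrt s/4$. Splitting the integral at $s=(\ln^2T/T)^{1/(\beta+1)}$ gives the stated rate. □

### Proof of Theorem 9

Each strong or gray round causes at most one admission. In expectation it also causes at most $2+7\overline c$ rounds that are not open. Weak rounds cause neither. By Theorem 7, both counts have expectation $O(\log t)$ up to time $t$. A round that is not open costs at most $K$.

Let $\epsilon_i=2\sqrt{\ln t/n_i}$. Step 4 ensures $n_i\ge1$ in open rounds. By Lemma 3 and a union bound over arms and counts,
$$\phi(q_i)\le I_i\le\phi(q_i)+2\epsilon_i\qquad\text{for all admitted }i,\tag{4}$$
except with probability $2t^{-2}$ in round $t$. These failures cost $O(1)$ in total.

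*Regret against held arms.* Under (4), an open round costs at most $\sum_{i\in a(t)}2\epsilon_i$. If $N$ arms are admitted by time $t$, Cauchy–Schwarz bounds the total by $O(\sqrt{Nt\ln t})$. Jensen's inequality and $\mathbb EN=O(\log t)$ give the first claim.

*Users who arrive when the round is not open.* Break ties in $B_t$ with independent random labels. If $s\in B_t$, then $s$ is among the $K$ best of users $s,\dots,t-1$. That event has probability at most $K/(t-s)$ and is independent of whether round $s$ is open. So deleting such users from every $B_t$ lowers the expected benchmark by $O(\log^2T)$.

*The remaining users.* Let $t$ be an open round satisfying (4). Put $W_t=(D+1)\max\{w_s:s<t\text{ open}\}$, with $W_1=0$. Take a remaining $j\in B_t$ that is not displayed.

- If $j$ is admitted, then $K$ arms are displayed, and $\phi(q_j)\le I_j\le I_i$ for each displayed $i$.
- If $j$ is not admitted, her round was not strong. So $\phi(q_j)\le\phi(x_j)+W_t\le\phi(x_t)+W_t$. Every displayed $i$ has $I_i\ge\phi(x_t)$ by (4), and $x_t=0$ if a slot is empty.

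Match the remaining members of $B_t$ to distinct slots, with displayed members matched to themselves. Treat an empty slot as having $q_i=\epsilon_i=0$. Every matched pair satisfies $\phi(q_j)\le\phi(q_i)+h$, where $h=W_t+2\epsilon_i$. Since $\sqrt{1-q}=\cos\phi(q)$, this gives $\sqrt{1-q_i}\le\sqrt{1-q_j}+h$, and so
$$q_j-q_i\le2h\sqrt{1-q_j}+h^2 .$$
Let $H$ be the expected sum of $h^2$ over all these pairs and rounds. By Cauchy–Schwarz, their total expected cost is at most $2\sqrt{\Gamma H}+H$.

Let $N^*$ be one plus the total number of admissions. Then
$$W_t^2=O\Big(\frac{D^2N^*\ln T}{T-t+1}\Big),\qquad \sum_{t\text{ open}}\ \sum_{i\in a(t)}\epsilon_i^2=O(N^*\ln^2T).$$
Since $\mathbb EN^*=O(\ln T)$ and $D=O(\delta^{-1}\ln^2T)$, we get $H=O(\delta^{-2}\ln^7T)$. □

### Proof of Lemma 10

Put $\gamma=\ln(\overline c/\underline c)$, $k=2\ln(T/\underline c)/\gamma$ and $\epsilon^2=\gamma/(16kKT)$. For large $T$ we have $k>1$ and $\epsilon\le1/4$. Let $F$ be uniform on $\{\frac12,\frac12+\epsilon\}$.

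We construct, by backward induction, costs and rational decisions that depend only on the public history. Suppose this is done for the users after $t$, and fix a history. Let $X\le T$ count the displays of user $t$ if she contributes. Let $V$ and $V'$ be its means under two values of $(q_1,\dots,q_t)$.

Let $\mathcal L$ be the likelihood ratio of the future under the second value against the first, and take expectations under the first. Later decisions ignore qualities, so only votes enter $\mathcal L$. There are at most $KT$ votes. Each log-ratio has absolute value at most $4\epsilon$ and conditional mean at most $0$. Hoeffding's lemma gives $\mathbb E\mathcal L^k\le e^{8k^2\epsilon^2KT}$. If $V<\underline c$, Hölder's inequality yields
$$V'=\mathbb E[X\mathcal L]\le(T\,\mathbb E\mathcal L^k)^{1/k}V^{1-1/k}\le\underline c\,\exp\Big(\frac{\ln(T/\underline c)}k+8k\epsilon^2KT\Big)=\overline c .$$
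So either her exposure is at least $\underline c$ for all quality vectors, or it is at most $\overline c$ for all of them. In the first case, give her cost $\underline c$ and let her contribute. Otherwise give her cost $\overline c$ and let her stay out. This completes the induction.

Compare this play with one in which every vote is a fair coin. There the displays are independent of the qualities, so better arms receive at most $KT/2$ displays in expectation. The divergence from that process to the true one is at most $KT\,\mathrm{kl}(\frac12,\frac12+\epsilon)\le4KT\epsilon^2=o(1)$. By Pinsker's inequality, better arms receive at most $(\frac12+o(1))KT$ expected displays in the true process.

The benchmark earns $KT(\frac12+\epsilon)-O(1)$. Hence
$$\mathsf{Regret}^*\ge\big(\tfrac12-o(1)\big)\epsilon KT-O(1)=\Omega\big(\sqrt{T/\log T}\big).\qquad\square$$
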